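# Partition enumeration is nearly oracle-optimal for stochastic K-adaptability, even with one first-stage variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

In stochastic K-adaptability, a first-stage decision and $K$ second-stage policies are fixed before one of $\ell$ scenarios is revealed. The problem can be solved by enumerating the $\mathcal S_{\ell,K}$ partitions of the scenarios into $K$ blocks. Without a first stage, $2^\ell-1$ subproblems suffice for every $K$. We show that one continuous first-stage variable removes this saving in the worst case, even for convex instances with uncertainty only in the objective. A deterministic exact algorithm that accesses the costs through convex subproblems must include at least $\mathcal S_{\ell,K}-1$ policies in these subproblems in total, while enumeration includes $K\mathcal S_{\ell,K}$. For explicitly given linear instances, beating enumeration by a fixed power is equivalent to beating exhaustive search for circuit satisfiability by the same power. With one first-stage variable the bounds require exponentially high accuracy, and we show that this is unavoidable. With $\ell$ such variables the oracle bound holds at inverse-polynomial accuracy.

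**Key Words:** Two-stage stochastic programming, K-adaptability, Oracle complexity, Lower bounds.

## 1 Introduction

The K-adaptability approach restricts the recourse of a two-stage problem to $K$ policies prepared in advance. Donnini, De Santis and Kurtz (2025) introduced it for two-stage stochastic programs with $\ell$ scenarios. Their exact method searches over partitions of the scenarios, where the scenarios of one block share a policy. The number of partitions into $K$ blocks is the Stirling number $\mathcal S_{\ell,K}$, which grows like $K^\ell/K!$ for fixed $K$. Their branch-and-bound procedure visits only a small fraction of the partitions in experiments. They also note that the subproblems decompose when there is no first stage, and they propose decomposition techniques as a way to accelerate the two-stage case.

We ask how much any such improvement can achieve in the worst case. Without a first stage, the value of a partition is a sum over its blocks, so $2^\ell-1$ numbers determine the values of all partitions. One might expect a single first-stage variable to add only a search along a line. We show instead that it allows the partitions to have completely unrelated values.

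**Contributions**

- We construct convex instances with one continuous first-stage variable in which the values of the partitions into $K$ blocks form an arbitrary prescribed table, up to shifting and scaling (Theorem 1). The scenarios are equiprobable, only the objective is uncertain, and the first-stage variable appears in a single second-stage constraint.
- We prove an unconditional lower bound for algorithms that access the costs through convex subproblems (Theorem 2). For every $2\le K<\ell$, the bound for deterministic algorithms is $\mathcal S_{\ell,K}-1$, which matches enumeration up to a factor of about $K$. Randomization saves at most a constant factor. The model covers partition-based branch-and-bound as well as Benders and Lagrangian subproblems.
- For explicit linear instances we give reductions in both directions between K-adaptability and satisfiability of circuits with about $\log_2\mathcal S_{\ell,K}$ inputs (Theorem 3). The hard instances again have one first-stage variable.
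- We show why two features of these results are needed. With one first-stage variable and Lipschitz value functions, only exponentially high accuracy can be this hard (Proposition 3). If the expectation is replaced by a maximum, linear instances with one first-stage variable are solved by $O(4^\ell)$ linear programs for every $K$ (Proposition 4).

**Outline** Section 2 defines the problem and the oracle. Section 3 contains the construction. Sections 4 and 5 derive the bounds for oracle algorithms and for explicit instances. Section 6 discusses their limits, and Section 7 concludes.

### 1.1 Related Literature

K-adaptability goes back to Bertsimas and Caramanis (2010). For single-stage stochastic problems, Buchheim and Pruente (2019) describe the enumeration of partitions, prove NP-hardness and study the parameterized complexity. Malaguti et al. (2022) show that feasibility is NP-hard under constraint uncertainty and develop a branch-and-price method. Poss et al. (2026) place robust K-adaptability in the polynomial hierarchy and related classes. These results do not determine the growth rate in $\ell$ for the two-stage stochastic problem. We are not aware of an earlier bound that separates it from the single-stage case.

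The closest result is due to Van Dessel and Glineur (2025, Proposition 1.1). For sums of pointwise minima of convex functions, they give instances in which every selection of components is active somewhere, and conclude that enumeration is needed in the worst case. Their construction uses a separate coordinate for each summand. In ours, all policies communicate through one real number.

We borrow several standard tools. Geometric weights that pack exponentially many vertices into a low-dimensional projection come from parametric linear programming (Murty 1980, Gärtner et al. 2013). Products are linearized as in McCormick (1976). Treating each 0/1 point by its own inequality follows Chvátal et al. (1989), and the adversary argument is in the tradition of Nemirovski and Yudin (1983). Subexponential algorithms for 3-SAT have recently been reported (see Molter 2026). None of our results assumes the Exponential Time Hypothesis.

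## 2 Preliminaries

### 2.1 Problem Definitions

Let $S=\{1,\dots,\ell\}$ be the set of scenarios, with probabilities $p_s$. Let $X\subseteq\mathbb R^{n_x}$ and $Y_s(x)\subseteq Y\subseteq\mathbb R^{n_y}$. For $1\le K\le\ell$, the K-adaptability problem is
$$
\operatorname{opt}(K)=\min_{x\in X,\ y^1,\dots,y^K\in Y}\ f(x)+\sum_{s\in S}p_s\min\bigl\{g_s(y):y\in Y_s(x)\cap\{y^1,\dots,y^K\}\bigr\}. \tag{1}
$$

An instance is *convex* if $X$, $Y$ and the sets $\{(x,y):x\in X,\ y\in Y_s(x)\}$ are compact and convex, and $f$ and the $g_s$ are finite convex functions. It is *linear* if these sets are polytopes given by inequalities, the functions are linear, and all data are rational. We write $|I|$ for the encoding length of a linear instance $I$. An instance has *objective uncertainty* if $Y_s(x)=Y(x)$ does not depend on $s$.

### 2.2 Partitions

Let $\Pi$ be the set of partitions of $S$ into unlabeled nonempty blocks, and let $\Pi_K$ contain those with exactly $K$ blocks. Then
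$$K^{\ell-K}\le|\Pi_K|=\mathcal S_{\ell,K}\le K^\ell .$$
The *one-block problem* of a nonempty $B\subseteq S$ and the *partition induced problem* of $\mathcal P\in\Pi$ are
$$
Q_B(x)=\min\Bigl\{\sum_{s\in B}p_sg_s(y):y\in\bigcap_{s\in B}Y_s(x)\Bigr\},\qquad pip(\mathcal P)=\min_{x\in X}\ f(x)+\sum_{B\in\mathcal P}Q_B(x).
$$
Assigning each scenario to a cheapest feasible policy turns a solution of (1) into a partition with at most $K$ blocks. Splitting a block never increases $pip$, so $\operatorname{opt}(K)=\min_{\mathcal P\in\Pi_K}pip(\mathcal P)$.

The following observation is the classical dynamic program for clustering (Jensen 1969). The single-stage case is $|X|=1$.

**Proposition 1.** *If $X$ is finite, then (1) can be solved by $|X|(2^\ell-1)$ one-block problems and $O(|X|K3^\ell)$ further arithmetic operations.*

*Proof.* For each $x$, compute all values $Q_B(x)$. Set $V_k(\emptyset)=0$ for all $k$. For $A\ne\emptyset$, set $V_0(A)=\infty$ and
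$$V_k(A)=\min_{\emptyset\ne B\subseteq A}\bigl(Q_B(x)+V_{k-1}(A\setminus B)\bigr).$$
The best objective value for this $x$ is $f(x)+V_K(S)$, and there are $3^\ell$ pairs $B\subseteq A\subseteq S$. □

### 2.3 The Subproblem Oracle

Consider an algorithm for convex instances that knows all data except the functions $g_s$.

**Definition 1.** A *query of size $m$* consists of a nonempty compact convex set $C\subseteq\mathbb R^k\times Y^m$, for any $k\ge 0$, and a finite convex function $\Psi$ that is nondecreasing in its last $\ell m$ arguments. The oracle solves
$$
\min_{(\xi,y^1,\dots,y^m)\in C}\ \Psi\Bigl(\xi,y^1,\dots,y^m,\bigl(g_s(y^i)\bigr)_{s\in S,\,i\le m}\Bigr).
$$
It returns the optimal value, the minimizer of least Euclidean norm, and the germs of all $g_s$ at the returned points $y^1,\dots,y^m$, that is, their behavior in arbitrarily small neighborhoods.

The vector $\xi$ may contain $x$, copies of $x$ and auxiliary variables. The germs determine all subgradients at the returned points, and hence the Lagrange multipliers. Computation between queries is free, so master problems of any kind may be used.

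A partition induced problem with $K$ blocks is a query of size $K$. Enumeration therefore has total size at most $K\mathcal S_{\ell,K}$. The subpartition induced problems of Donnini et al. (2025) have size at most $\ell$. Benders and Lagrangian subproblems for one block have size one. Adding convex cuts or branching constraints does not change the size.

## 3 Instances with Arbitrary Partition Values

We give the construction for every first-stage dimension $n_x=n$ with $1\le n\le\ell$, where $\ell\ge2$. The main case is $n=1$.

The *leader* of a scenario is the smallest element of its block, and the list of all leaders determines the partition. Each policy carries a fractional guess of this entire list and encodes it in a vector $t\in\mathbb R^n$. The scenarios served by a policy make it guess their own leader correctly. The difficulty is to make it guess all other leaders correctly as well, although the policies share nothing but $x$. We achieve this with a linearization of $\|t\|^2$, written as a sum of $\ell$ terms. Each scenario pays a $1/\ell$ share of the whole sum and is refunded its own term.

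### 3.1 Construction

Set
$$\beta=\frac1{9\ell^2},\qquad \gamma=\beta^{2\lceil\ell/n\rceil}=(3\ell)^{-4\lceil \ell/n\rceil}.$$
Write $s=\rho n+i$ with integers $\rho\ge0$ and $1\le i\le n$, and let $w_s=\beta^\rho e_i\in\mathbb R^n$, where $e_i$ is the $i$-th unit vector. For $n=1$ this means $w_s=\beta^{s-1}$. Define $G_{sr}=w_s^\top w_r\ge0$ and $\tau_s=G_{ss}/(8\ell)$. Since $\beta/(1-\beta)\le1/(8\ell^2)$, we have
$$
\ell\sum_{r>s}G_{sr}\le\tau_s,\qquad \gamma/\beta^{2}\le G_{ss}\le1. \tag{2}
$$

A policy is a vector $y=(\lambda,v,z,u,o)$ with $\lambda,v\in\mathbb R^\ell$, $z,u\in\mathbb R^{\ell\times\ell}$ and $o\in\mathbb R^n$. The indices $s,r,a$ range over $S$. Define the linear functions
$$
d_s(y)=\sum_a a\,z_{sa},\qquad t(y)=\sum_s d_s(y)w_s,\qquad h_s(y)=\sum_{r>s}G_{sr}d_r(y).
$$
The polytope $Y$ is given by
$$
\begin{aligned}
&\lambda\ge0,\quad \textstyle\sum_a\lambda_a=1,\qquad z\ge0,\quad \sum_a z_{sa}=1,\\
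&0\le v_s\le1,\qquad v_s\ge\lambda_a-z_{sa},\\
&0\le u_{sa}\le\tau_sz_{sa},\qquad \textstyle\sum_a u_{sa}=h_s(y),\\
&o\in[0,2\ell]^n,
\end{aligned}
$$
for all $s$ and $a$. Here $z_{sa}$ is the guess that $a$ leads $s$, and $\lambda$ is the guess for the leader of the policy's own block. The variable $u_{sa}$ stands for the product $z_{sa}h_s(y)$. Let
$$
X=[0,2\ell]^n,\qquad Y(x)=\{y\in Y:\ t(y)\le x+o\}.
$$
Thus $x$ is a capacity, and $o$ is extra capacity bought in the second stage.

For every nonnegative $z$ with unit row sums, we have $t(y)\in[0,2\ell]^n$ and, by (2), $h_s(y)\in[0,\tau_s]$. Hence $Y(x)\neq\emptyset$ for all $x\in X$: take $u_{sa}=z_{sa}h_s(y)$, $v=\mathbf 1$ and $o=2\ell\mathbf 1$.

To define the costs, let
$$
W_s(y)=\sum_a\bigl(G_{ss}a^2z_{sa}+2a\,u_{sa}\bigr),\qquad W(y)=\sum_sW_s(y),\qquad \kappa_s(y)=v_s-\lambda_s+\sum_{a>s}\lambda_a .
$$
We set $p_s=1/\ell$ and
$$
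f(x)=3\ell\,\mathbf 1^\top x,\qquad g_s(y)=5\ell^3\kappa_s(y)+\frac{W(y)}{\ell}-W_s(y)+3\ell\,\mathbf 1^\top\bigl(2o-t(y)\bigr). \tag{3}
$$
We call this the *base instance*. It is linear, has objective uncertainty, and can be written down in time polynomial in $\ell$.

### 3.2 The Key Inequality

Fix $\mathcal P\in\Pi$ and let $\sigma_s$ be the leader of $s$. Define
$$
c=c(\mathcal P)=\sum_s\sigma_sw_s,\qquad h_s^*=\sum_{r>s}G_{sr}\sigma_r\in[0,\tau_s],\qquad W_s^*=G_{ss}\sigma_s^2+2\sigma_sh_s^*.
$$
Then $c\in X$ and $\sum_sW^*_s=\|c\|^2$. We measure the errors of a guess by
$$
\delta_s(y)=\sum_a|a-\sigma_s|\,z_{sa},\qquad \Delta_{\mathcal P}(y)=\sum_s(1-z_{s\sigma_s}).
$$
On $Y$ we have $|d_s-\sigma_s|\le\delta_s$ and $0\le 1-z_{s\sigma_s}\le\delta_s\le\ell(1-z_{s\sigma_s})$.

**Lemma 1.** *For all $y\in Y$, $B\in\mathcal P$ and $s\in S$,*

*(a)* $\displaystyle\sum_{r\in B}\kappa_r(y)\ge-1+\frac1{\ell^2}\sum_{r\in B}\delta_r(y)$,

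*(b)* $\displaystyle W(y)\ge2c^\top t(y)-\|c\|^2+\frac12\sum_{r\in S}G_{rr}\delta_r(y)$,

*(c)* $\displaystyle W_s(y)\le W_s^*+2\sigma_sw_s^\top\bigl(t(y)-c\bigr)+2\ell\sum_{r<s}G_{rs}\delta_r(y)+5\ell\,\delta_s(y)$.

*Proof.* We omit the argument $y$.

(a) Let $b=\min B$. Then
$$\sum_{r\in B}\sum_{a>r}\lambda_a\ge\sum_{a>b}\lambda_a\ge\sum_{r\in B\setminus\{b\}}\lambda_r .$$
Hence, for each $r'\in B$,
$$
\sum_{r\in B}\kappa_r\ge\sum_{r\in B}v_r-\lambda_b\ge v_{r'}-\lambda_b\ge-z_{r'b}\ge-1+\frac{\delta_{r'}}{\ell}.
$$
Average over $r'\in B$ and use $|B|\le\ell$.

(b) Let
$$T_r=G_{rr}(2\sigma_rd_r-\sigma_r^2)+2(\sigma_rh_r+d_rh_r^*-\sigma_rh_r^*).$$
Expanding the inner products gives $\sum_rT_r=2c^\top t-\|c\|^2$. Using $\sum_az_{ra}=1$ and $\sum_au_{ra}=h_r$, we get
$$
W_r-T_r=G_{rr}\sum_a(a-\sigma_r)^2z_{ra}+2\sum_a(a-\sigma_r)(u_{ra}-h_r^*z_{ra}).
$$
Both $u_{ra}$ and $h_r^*z_{ra}$ lie in $[0,\tau_rz_{ra}]$. Moreover $(a-\sigma_r)^2\ge|a-\sigma_r|$, because $a-\sigma_r$ is an integer. Therefore
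$$W_r-T_r\ge(G_{rr}-2\tau_r)\delta_r\ge\tfrac12G_{rr}\delta_r,$$
and we sum over $r$.

(c) We have
$$
W_s-W_s^*=G_{ss}\sum_a(a^2-\sigma_s^2)z_{sa}+2\sum_a(a-\sigma_s)u_{sa}+2\sigma_s(h_s-h_s^*).
$$
The first term is at most $2\ell\delta_s$. The second is at most $2\tau_s\delta_s\le\delta_s$. For the third, note that
$$
h_s-h_s^*=w_s^\top(t-c)-\sum_{r\le s}G_{rs}(d_r-\sigma_r)\le w_s^\top(t-c)+\delta_s+\sum_{r<s}G_{rs}\delta_r .
$$
The claim follows from $\sigma_s\le\ell$ and $4\ell+1\le5\ell$. □

Inequality (b) charges for a wrong guess at position $r$ on the scale $G_{rr}$. Inequality (c) shows that the same error increases the refunds of later scenarios only on the much smaller scale $\tau_r$. The next proposition combines the two.

**Proposition 2.** *Let $\mathcal P\in\Pi$, $x\in X$, and $y^B\in Y(x)$ for $B\in\mathcal P$. Then*
$$
f(x)+\frac1\ell\sum_{B\in\mathcal P}\sum_{s\in B}g_s(y^B)\ \ge\ -5\ell^2|\mathcal P|+\sum_{B\in\mathcal P}\Bigl(3\gamma\,\Delta_{\mathcal P}(y^B)+\|t(y^B)-x\|_1\Bigr). \tag{4}
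$$
*For $x=c(\mathcal P)$ there are feasible policies with $\Delta_{\mathcal P}(y^B)=0$ for all $B$ for which the left-hand side equals $-5\ell^2|\mathcal P|$.*

*Proof.* Write $y_s=y^B$ for $s\in B$, and $t_s=t(y_s)$. The left-hand side of (4), multiplied by $\ell$, equals $\sum_s(f(x)+g_s(y_s))$. We bound the three parts of (3) separately.

*Capacity terms.* Every $y\in Y(x)$ satisfies $o\ge\max\{0,t(y)-x\}$ componentwise. Hence $\mathbf 1^\top(x+2o-t(y))\ge\|t(y)-x\|_1$. The first-stage costs and the last terms of the $g_s$ together contribute at least
$$
3\ell\sum_s\|t_s-x\|_1. \tag{5}
$$

*Leader terms.* By Lemma 1(a),
$$
5\ell^3\sum_s\kappa_s(y_s)\ge-5\ell^3|\mathcal P|+5\ell\sum_s\delta_s(y_s). \tag{6}
$$

*Shares and refunds.* By Lemma 1(b) and (c),
$$
\sum_s\Bigl(\frac{W(y_s)}\ell-W_s(y_s)\Bigr)\ge A_1+A_2-5\ell\sum_s\delta_s(y_s), \tag{7}
$$
where
$$
\begin{aligned}
A_1&=\sum_s\Bigl(\frac{2c^\top t_s-\|c\|^2}{\ell}-W_s^*-2\sigma_sw_s^\top(t_s-c)\Bigr),\\
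A_2&=\sum_{B\in\mathcal P}\sum_{r\in S}\delta_r(y^B)\Bigl(\frac{|B|}{2\ell}G_{rr}-2\ell\sum_{s\in B,\,s>r}G_{rs}\Bigr).
\end{aligned}
$$
Since $\sum_sW_s^*=\|c\|^2$ and $\sum_s\sigma_sw_s=c$, the constant terms in $A_1$ cancel. The vectors $c/\ell-\sigma_sw_s$ sum to zero and have entries in $[-\ell,\ell]$. Thus
$$
A_1=2\sum_s\Bigl(\frac c\ell-\sigma_sw_s\Bigr)^{\!\top}t_s=2\sum_s\Bigl(\frac c\ell-\sigma_sw_s\Bigr)^{\!\top}(t_s-x)\ge-2\ell\sum_s\|t_s-x\|_1.
$$
By (2), each bracket in $A_2$ is at least
$$4\tau_r-2\tau_r=\frac{G_{rr}}{4\ell}\ge\frac{81\ell^3}{4}\gamma\ge3\ell\gamma .$$
Hence $A_2\ge3\ell\gamma\sum_B\Delta_{\mathcal P}(y^B)$. Adding (5), (6) and (7) and dividing by $\ell$ gives (4).

For the second claim take $x=c$. In every policy, let $z_{sa}=1$ exactly when $a=\sigma_s$, and let $u_{sa}=z_{sa}h_s^*$ and $o=0$. In the policy of block $B$, let $\lambda$ be the unit vector of $\min B$, and let $v_s=0$ for $s\in B$ and $v_s=1$ otherwise. These policies are feasible and satisfy $t=c$, so the capacity terms cancel. They all have $W_s=W_s^*$, so shares and refunds cancel too. Finally, $\sum_{s\in B}\kappa_s(y^B)=-1$ for each block. □

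### 3.3 Prescribing the Values

Two different partitions give some scenario different leaders. Hence
$$
\Delta_{\mathcal P}(y)+\Delta_{\mathcal P'}(y)\ge1\qquad\text{for all }y\in Y\text{ and }\mathcal P\ne\mathcal P'. \tag{8}
$$
For a function $\psi:\Pi\to[0,1]$, define
$$
\varphi_\psi(y)=\gamma\max\Bigl\{0,\ \max_{\mathcal P\in\Pi}\psi(\mathcal P)\bigl(1-3\Delta_{\mathcal P}(y)\bigr)\Bigr\}.
$$
This function is convex and piecewise linear, in general with exponentially many pieces. Let $I(\psi)$ be the convex instance obtained from the base instance by adding $\varphi_\psi$ to every $g_s$.

**Theorem 1.** *For every $\psi:\Pi\to[0,1]$, the instance $I(\psi)$ satisfies*
$$pip(\mathcal P)=-5\ell^2|\mathcal P|+\gamma\,\psi(\mathcal P)\qquad\text{for all }\mathcal P\in\Pi .$$

*Proof.* On $Y$ we have $\varphi_\psi\ge\gamma\psi(\mathcal P)-3\gamma\Delta_{\mathcal P}$. The added cost $\sum_B\frac{|B|}\ell\varphi_\psi(y^B)$ is therefore at least $\gamma\psi(\mathcal P)-3\gamma\sum_B\Delta_{\mathcal P}(y^B)$. Together with (4), this gives the lower bound.

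The policies in the second part of Proposition 2 have $\Delta_{\mathcal P}=0$. By (8), they have $\Delta_{\mathcal P'}\ge1$ for all $\mathcal P'\ne\mathcal P$. So $\varphi_\psi=\gamma\psi(\mathcal P)$ at each of them, and the bound is attained. □

In any convex instance, the optimal first-stage decisions form a union of at most $\mathcal S_{\ell,K}$ convex sets, one for each partition. This number is attained by a linear instance of polynomial size with $n_x=1$.

**Corollary 1.** *For every $K\le\ell$, the base instance has exactly $\mathcal S_{\ell,K}$ optimal first-stage decisions.*

*Proof.* By Proposition 2, the optimal first-stage decisions are exactly the points $c(\mathcal P)$ with $\mathcal P\in\Pi_K$. Let $s$ be the first scenario whose leaders in $\mathcal P$ and $\mathcal P'$ differ. Then (2) gives
$$|w_s^\top(c(\mathcal P)-c(\mathcal P'))|\ge G_{ss}-\tau_s>0,$$
so these points are distinct. □

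## 4 A Lower Bound for Subproblem Methods

We now make one partition slightly better than all others and show that queries cannot locate it quickly.

**Theorem 2.** *Let $2\le K<\ell$, $1\le n\le\ell$ and $\gamma=(3\ell)^{-4\lceil\ell/n\rceil}$. There are $\mathcal S_{\ell,K}$ convex instances with $n_x=n$ and objective uncertainty, differing only in the functions $g_s$, with the following property. Consider a possibly randomized algorithm whose queries have total size at most $q$. On at least one of the instances, it returns a solution of value less than $\operatorname{opt}(K)+\gamma$ with probability at most*
$$\frac{q+1}{\mathcal S_{\ell,K}}.$$
*In particular, a deterministic algorithm that always reaches this accuracy needs total size at least $\mathcal S_{\ell,K}-1$.*

*Proof.* Let $I_0=I(\psi)$ for $\psi\equiv1$. For $\mathcal P\in\Pi_K$, let $I_{\mathcal P}=I(\psi)$, where $\psi$ is $0$ at $\mathcal P$ and $1$ elsewhere. The $I_{\mathcal P}$ are the instances of the theorem.

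Say that $y\in Y$ *touches* $\mathcal P$ if $\Delta_{\mathcal P}(y)\le1/3$. By (8), every point touches at most one partition. The cost functions of $I_0$ and $I_{\mathcal P}$ agree on the open set $\{y\in\mathbb R^{n_y}:\Delta_{\mathcal P}(y)>1/3\}$.

**Claim 1.** *If none of the policies returned for a query on $I_0$ touches $\mathcal P$, then the query has the same answer on $I_{\mathcal P}$.*

Let $F_0$ and $F_{\mathcal P}$ be the objective functions of the query on the two instances. Both are convex, and they agree in a neighborhood of the point $\omega$ returned on $I_0$. So $\omega$ is a local, and hence global, minimizer of $F_{\mathcal P}$ on $C$.

Suppose $F_{\mathcal P}$ had a minimizer $\omega'$ of smaller norm. Points of the segment $(\omega,\omega']$ close to $\omega$ would then minimize $F_0$ and have smaller norm than $\omega$, a contradiction. So the returned point and value coincide. The germs coincide as well, which proves Claim 1.

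**Claim 2.** *In every solution $(x,y^1,\dots,y^K)$ of $I_{\mathcal P}$ with value less than $\operatorname{opt}(K)+\gamma$, the policy $y^1$ touches $\mathcal P$.*

By Theorem 1, $\operatorname{opt}(K)=-5\ell^2K$, and every other partition with at most $K$ blocks has value at least $\operatorname{opt}(K)+\gamma$. The solution therefore induces the partition $\mathcal P$ and uses all $K$ policies. Since the added costs are nonnegative, (4) gives $3\gamma\Delta_{\mathcal P}(y^1)<\gamma$. This proves Claim 2.

Now fix the random bits and run the algorithm on $I_0$, stopping it if it is about to exceed total size $q$. The returned policies touch at most $q$ partitions. For every other $\mathcal P\in\Pi_K$, Claim 1 and induction show that the run on $I_{\mathcal P}$ is identical. All these runs thus have the same output. By Claim 2, this output is accurate enough for at most one of them.

So for each choice of random bits, the algorithm succeeds on at most $q+1$ instances. Averaging over the random bits and the instances completes the proof. □

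**Remark 1.** Solving the single-stage problem exactly for a fixed $x$ is a nonconvex task. By Proposition 1, it can be simulated by $2^\ell-1$ queries of size one. A deterministic exact method that searches over a scalar $x$ using only this routine must therefore call it at least $(\mathcal S_{\ell,K}-1)/2^\ell$ times in the worst case. For fixed $K\geq 3$ this is $\Omega((K/2)^\ell)$.

**Remark 2.** The bound used by Donnini et al. (2025) at a node equals $pip(\mathcal P)$, where $\mathcal P$ places all unassigned scenarios in singletons. On $I(\psi)$, this bound is below $\operatorname{opt}(K)$ whenever $|\mathcal P|>K$. Their tree therefore reaches every partition in $\Pi_K$, whatever the rules for selecting scenarios and nodes. Their Example 1, on which the terms $\kappa_s$ are modeled, already defeats this particular bound. Theorem 2 shows that no other choice of convex subproblems helps in the worst case.

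## 5 Explicit Linear Instances

The hidden costs in Theorem 2 have exponentially many pieces. We now consider instances that are written out in full, and allow arbitrary algorithms. The *threshold problem* asks whether $\operatorname{opt}(K)\le\theta$ for a linear instance, an integer $K$ and a rational number $\theta$. We write $|\Gamma|$ for the size of a Boolean circuit $\Gamma$, including its inputs.

We need a bijection $\operatorname{rank}:\Pi_K\to\{0,\dots,\mathcal S_{\ell,K}-1\}$ that can be evaluated and inverted in time polynomial in $\ell$. Such bijections are classical (Williamson 1976), and one is obtained as follows. Let $\nu(i,m)$ count the extensions to $\Pi_K$ of a partition of $\{1,\dots,i\}$ with $m$ blocks. Then $\nu(\ell,m)$ is $1$ for $m=K$ and $0$ otherwise, and
$$\nu(i,m)=m\,\nu(i+1,m)+\nu(i+1,m+1).$$
Order the blocks by their leaders. If the first $i$ scenarios occupy $m$ blocks and scenario $i+1$ lies in block $j\le m+1$, it contributes $(j-1)\nu(i+1,m)$ to the rank.

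**Theorem 3.** *Let $2\le K<\ell$.*

*(a) Given $\ell$, $K$ and a circuit $\Gamma$ with $N\le\log_2\mathcal S_{\ell,K}$ inputs, one can construct in time polynomial in $\ell+|\Gamma|$ a linear instance with $\ell$ equiprobable scenarios, objective uncertainty and $n_x=1$, such that $\operatorname{opt}(K)\le-5\ell^2K$ if and only if $\Gamma$ is satisfiable.*

*(b) Given any linear instance with $\ell$ scenarios, together with $K$ and $\theta$, one can construct in polynomial time a circuit with $\lceil\log_2\mathcal S_{\ell,K}\rceil$ inputs that is satisfiable if and only if $\operatorname{opt}(K)\le\theta$.*

*Proof.* (a) Let $z(\mathcal P)$ be the 0/1 matrix with ones in the positions $(s,\sigma_s)$. In polynomial time we can build a circuit $\Gamma'$ of NAND gates with $\ell^2$ inputs and the following property. For $\mathcal P\in\Pi_K$, it outputs $0$ on $z(\mathcal P)$ exactly when $\Gamma$ accepts the $N$ lowest bits of $\operatorname{rank}(\mathcal P)$. Since $2^N\le\mathcal S_{\ell,K}$, every input of $\Gamma$ arises in this way.

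Take the base instance with $n=1$. We attach $\Gamma'$ to the variables $z$ by the usual linear simulation of circuits (cf. Dobkin et al. 1979). For each gate with input variables $\eta'$ and $\eta''$, add a second-stage variable $\eta\in[0,1]$ with
$$
\eta\ge1-\eta',\qquad\eta\ge1-\eta'',\qquad\eta\le2-\eta'-\eta''.
$$
These constraints are satisfiable for all $\eta',\eta''\in[0,1]$. For binary inputs they force the correct value of the gate. Add the variable $\eta_{\rm out}\ge0$ of the output gate to every $g_s$.

Suppose $\Gamma$ is satisfiable. Then $\Gamma'$ outputs $0$ on some $z(\mathcal P)$ with $\mathcal P\in\Pi_K$. The policies of Proposition 2, extended by the gate values, have total cost $-5\ell^2K$.

Conversely, suppose a solution has value at most $-5\ell^2K$, and let $\mathcal P$ be the partition it induces. By (4), we have $|\mathcal P|=K$, and every policy satisfies $\Delta_{\mathcal P}=0$ and $\eta_{\rm out}=0$. Thus $z=z(\mathcal P)$, all gates are evaluated correctly, and $\Gamma$ is satisfiable.

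(b) The circuit reads its input as an integer and rejects if this is at least $\mathcal S_{\ell,K}$. Otherwise it computes the partition $\mathcal P$ of that rank and tests whether $pip(\mathcal P)\le\theta$. This test is a linear program and takes polynomial time (Khachiyan 1979). Hence a circuit for it can be constructed in polynomial time. □

In the following, algorithms are deterministic, and $|I|$ includes the encoding of $K$ and $\theta$.

**Corollary 2.** *Fix $\alpha\in(0,1)$ and an integer $K_0\ge2$. The following statements are equivalent.*

1. *Satisfiability of circuits $\Gamma$ with $N$ inputs can be decided in time $2^{\alpha N}|\Gamma|^{O(1)}$.*
2. *The threshold problem can be decided in time $\mathcal S_{\ell,K}^{\,\alpha}|I|^{O(1)}$ for all linear instances and all $K$.*
3. *The threshold problem with $K=K_0$, $n_x=1$ and objective uncertainty can be decided in time $K_0^{\alpha\ell}|I|^{O(1)}$.*

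*Proof.* Statement 1 implies statement 2 by Theorem 3(b), since the cases $K\in\{1,\ell\}$ are single linear programs. Statement 2 implies statement 3 because $\mathcal S_{\ell,K}\le K^\ell$.

Assume statement 3. Given a circuit with $N$ inputs, let $\ell=K_0+\lceil N/\log_2K_0\rceil$. Then
$$\mathcal S_{\ell,K_0}\ge K_0^{\ell-K_0}\ge2^N\qquad\text{and}\qquad K_0^\ell\le K_0^{K_0+1}2^N.$$
Theorem 3(a) now gives statement 1. □

Williams (2013) proved that $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ if satisfiability of polynomial-size circuits with $N$ inputs can be decided in time $2^N/N^{\omega(1)}$. Replacing the base $K$ by any smaller constant, for even one value of $K$ and one first-stage variable, would therefore prove this separation.

The next consequence uses a standard argument from parameterized complexity (cf. Cai and Juedes 2003). It contrasts with the base $3$ of Proposition 1.

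**Corollary 3.** *Unless $\mathrm{FPT}=\mathrm W[1]$, no algorithm decides the threshold problem with $n_x=1$, objective uncertainty and $K$ part of the input in time $2^{O(\ell)}|I|^{O(1)}$.*

*Proof.* Suppose there is such an algorithm. Given a circuit with $N\geq2$ inputs, take the smallest $K$ with $K^K\ge2^N$, and let $\ell=2K$. Then $\ell=O(N/\log N)$ and $\mathcal S_{\ell,K}\ge2^N$. By Theorem 3(a), satisfiability can be decided in time $2^{O(N/\log N)}|\Gamma|^{O(1)}$.

The existence of a $k$-clique in a graph on $V$ vertices is expressed by a polynomial-size circuit with $N=k\lceil\log_2V\rceil$ inputs. If $\log_2N\ge k$, the running time is polynomial in $V$. Otherwise $N<2^k$, and the exponential factor is bounded by a computable function of $k$. So the clique problem would be fixed-parameter tractable. □

## 6 Limits of the Lower Bounds

### 6.1 Accuracy

For $n=1$, the accuracy $\gamma$ in Theorem 2 is exponentially small, although it has only $O(\ell\log\ell)$ bits. For $n=\ell$, it equals $(3\ell)^{-4}$. A tradeoff of this kind is unavoidable.

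**Proposition 3.** *Consider a convex instance with $X=[0,D]^n$. Suppose that, in the maximum norm, $f$ is $L$-Lipschitz and every $Q_B$ is finite and $L\sum_{s\in B}p_s$-Lipschitz. Then a solution of value at most $\operatorname{opt}(K)+\varepsilon$ can be found with $\lceil LD/\varepsilon\rceil^n(2^\ell-1)$ queries of size one.*

*Proof.* Divide $X$ into $\lceil LD/\varepsilon\rceil^n$ equal cubes and apply Proposition 1 to their centers. For each partition, $f+\sum_BQ_B$ is $2L$-Lipschitz. Every point of $X$ is within distance $\varepsilon/(2L)$ of a center. □

The instances $I(\psi)$ satisfy the assumptions with $D=2\ell$ and $L=6\ell n$. Indeed, a policy in $Y(x)$ becomes feasible for $x'$ when $o$ is raised by $\max\{0,x-x'\}$ and capped at $2\ell$. In particular $LD\le12\ell^3$.

Within this Lipschitz class, a lower bound of $\mathcal S_{\ell,K}-1$ at accuracy $\varepsilon$ therefore requires
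$$\lceil12\ell^3/\varepsilon\rceil^n\ge(\mathcal S_{\ell,K}-1)/2^\ell .$$
For $n=1$ and fixed $K\ge3$, this forces $\varepsilon\le2^{-\Omega(\ell)}$. For $\ell^{\mu}\le K\le\ell/2$ with fixed $\mu>0$, it forces $\varepsilon\le\ell^{O(1)-\Omega(\ell/n)}$. In the latter range, the accuracy $\gamma=\ell^{-O(\ell/n)}$ is thus optimal up to constants in the exponent.

### 6.2 The Worst-Case Objective

The *robust version* of (1) replaces the expectation by a maximum over the scenarios. In this version, a few blocks determine the first-stage decision. The argument is the usual bound on support constraints (Calafiore and Campi 2005), which Kurtz (2024) uses to bound the number of policies. Here we apply it to the blocks of a partition.

**Proposition 4.** *For every $K$, the robust version of a linear instance with $n_x=n$ can be solved by at most $(n+2)(n+3)^\ell$ linear programs of polynomial size and $(n+4)^\ell|I|^{O(1)}$ further operations.*

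*Proof.* For nonempty $B\subseteq S$, define the polyhedron
$$
C_B=\Bigl\{(\theta,x):\ x\in X,\ \exists\,y\in\bigcap_{s\in B}Y_s(x)\text{ with }f(x)+g_s(y)\le\theta\text{ for all }s\in B\Bigr\}\subseteq\mathbb R^{n+1}.
$$
The problem is to minimize $\theta$ over $\bigcap_{B\in\mathcal P}C_B$ and over all partitions $\mathcal P$ with at most $K$ blocks.

Enumerate all collections of $k$ disjoint nonempty sets, where $1\le k\le\min\{n+1,K\}$. If their polyhedra intersect, compute the lexicographically smallest common point $\omega$ by $n+1$ linear programs. Let $R$ be the set of remaining scenarios. Test whether $\omega\in C_B$ for every nonempty $B\subseteq R$. Use the recursion of Proposition 1 to decide whether $R$ can be partitioned into at most $K-k$ sets that pass the test, and accept $\omega$ if so. Return an accepted point with smallest $\theta$.

Every accepted point is feasible. Now let $\mathcal P$ be an optimal partition, and let $\omega^*$ be the lexicographic minimum of $\bigcap_{B\in\mathcal P}C_B$. The points lexicographically smaller than $\omega^*$ form a convex set $H$ that misses this intersection. By Helly's theorem, at most $n+2$ of the sets $H$ and $C_B$, $B\in\mathcal P$, already have empty intersection. One of them is $H$, since all the others contain $\omega^*$. So $\omega^*$ is the lexicographic minimum for at most $n+1$ blocks of $\mathcal P$. The remaining blocks show that it is accepted.

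Each collection is described by placing every scenario in one of $n+1$ sets or in $R$. Hence there are at most $(n+2)^\ell$ collections. Summing over them gives $\sum2^{|R|}\le(n+3)^\ell$ tests and $\sum3^{|R|}\le(n+4)^\ell$ steps per level of the recursion. □

## 7 Conclusions

For convex stochastic K-adaptability with at least one continuous first-stage variable, the worst-case total size of the subproblems needed by a deterministic exact algorithm lies between $\mathcal S_{\ell,K}-1$ and $K\mathcal S_{\ell,K}$. For explicit linear instances, improving the exponent of enumeration is equivalent to improving it for circuit satisfiability. Without a first stage, or for linear instances with a worst-case objective and a fixed number of first-stage variables, the base of the exponential can be made independent of $K$.

These are worst-case results. They are consistent with the good performance that Donnini et al. (2025) observe on binary instances with few first-stage variables, where Proposition 1 applies. They show that a better guarantee for decomposition methods has to rely on further assumptions, such as a small first-stage set or limited accuracy.

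Our oracle instances use $O(\ell^2)$ second-stage variables. It remains open whether the same bound holds for convex costs in a fixed second-stage dimension. For fixed $K$, a factor $\log\ell$ also remains between the exponents in the accuracy bounds of Theorem 2 and Section 6.1.
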